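\documentclass[10pt,conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\boldsymbol{\varepsilon}}
\newcommand{\Ft}{\mathbf{F}^{\mathrm{tree}}_{\bn,\be}}

\begin{document}
\title{An Elementary Proof of the Optimality of Uniform Trees for Differentially Private Approximate CDFs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the $\varepsilon$-differentially private (DP) release of a cumulative distribution function (CDF) on $K$ bins by level-uniform tree-based mechanisms. Rameshwar, Tandon, and Sharma proved that, for a fixed height and real branching factors of at least $3$, the squared $\ell_2$-error is smallest when all levels share one branching factor and one privacy budget. They established joint convexity through a Hessian computation and then applied the KKT conditions. We give a short proof that uses no derivatives and no optimization theory. Its optimization step needs only the three-term AM-GM inequality and the expansion of $(1+y^3)(1+z^3)$ in terms of $y+z$ and $yz$. The proof also shows that the minimizer is unique. Finally, the same expansion shows that the restriction to branching factors of at least $3$ can be dropped when the height may be chosen.
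\end{abstract}

\section{Introduction}
Differential privacy (DP) \cite{dwork06} limits what a published statistic can reveal about any one sample in a dataset. For cumulative counts, the standard way to achieve it is the binary tree mechanism \cite{treedwork,treeshi}, which perturbs the counts of a nested family of intervals and assembles each answer from a few of them. A deeper tree needs fewer counts from each level, but it must spread the privacy budget over more levels. The accuracy therefore depends on both the shape of the tree and the division of the budget.

In this work, we study the best joint choice of these parameters for the release of an approximate cumulative distribution function (CDF). For range queries, the work \cite{cormode} optimized the budgets of a given tree, and \cite{qardaji} recommended a common branching factor of $16$. For continual counting, \cite{pagh} showed that $k=17$ gives the best leading constant among plain $k$-ary trees with equal budgets. Closest to us is the work of Rameshwar, Tandon, and Sharma \cite{rts}, which introduced \emph{level-uniform tree-based} mechanisms, in which both parameters may vary from level to level. Its main result \cite[Thm.~IV.3]{rts} is that, for a fixed height and real branching factors of at least $3$, such variation brings no gain. The proof there first finds the error by counting how often each node is used. It then passes to the logarithms of the branching factors, verifies joint convexity through a Hessian \cite[App.~A]{rts}, and invokes the KKT conditions. We are not aware of another proof in the literature. The result concerns this class only; subtracting nodes \cite{pagh} or using general matrix factorizations \cite{ak} gives smaller errors.

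We first prove that theorem in full, together with uniqueness of the minimizer, without using any result of \cite{rts}. The idea is to turn the problem around, and to ask how many bins a tree can serve at a given error. Write the branching factors as $1+u_i^3$. The least achievable error per bin then depends only on $\sum_i u_i$, while the number of bins is $\prod_i(1+u_i^3)$. A one-line identity shows that this product grows when two of the $u_i$ are moved towards each other. Next, we use the same identity to show that whenever this move fails for small branching factors, merging the two levels succeeds. This removes the lower bound of $3$ when the height is free.

Several ingredients are borrowed. Reading off the nodes used by a query from the digits of its index is standard for binary trees, and we adapt the $k$-ary version in \cite[Lemma~8]{pagh}. Budgets proportional to cube roots appear in \cite[Lemma~3]{cormode} and \cite[Thm.~IV.2]{rts}, and cube roots of squared errors are also added in \cite[Thm.~2.1]{ak}. Moving two numbers together until one of them reaches the mean comes from a classical proof of the AM-GM inequality \cite[Sec.~2.6]{hlp}, and rewriting an expression such as ours through a sum and a product is a familiar device in competition problems. Our contribution is the reversed formulation that lets these tools replace the convex program, and the resulting extension to all heights.

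\section{Notation and Preliminaries}
\subsection{Notation}
We write $[n]$ for $\{1,\ldots,n\}$ and $\log$ for the natural logarithm. The Laplace distribution $\mathrm{Lap}(\sigma)$ has density $e^{-|x|/\sigma}/(2\sigma)$, mean $0$, and variance $2\sigma^2$.

\subsection{Problem Formulation}
A dataset $\mathcal{D}$ holds $N$ samples from an interval $[a,b)$, and $N$ is public. The interval is cut into $K\geq 2$ bins of equal width, numbered from left to right. The approximate CDF of $\mathcal{D}$ is the vector $\mathbf{F}\in\mathbb{R}^K$ whose $j^{\text{th}}$ entry is the fraction of samples in the first $j$ bins. The squared $\ell_2$-error of a randomized estimate $M$ of $\mathbf{F}$ is
\[
E_2(M):=\E\left[\lVert M(\mathcal{D})-\mathbf{F}\rVert_2^2\right].
\]

\subsection{Differential Privacy}
\label{sec:dp}
A mechanism $M$ is $\varepsilon$-DP if $\Pr[M(\mathcal{D})\in Y]\leq e^{\varepsilon}\Pr[M(\mathcal{D}')\in Y]$ for all measurable $Y$, whenever $\mathcal{D}'$ arises from $\mathcal{D}$ by changing one sample. We recall three standard facts \cite{dwork06,dworkroth}: adding independent $\mathrm{Lap}(2/\varepsilon)$ noise to each count of a histogram is $\varepsilon$-DP; the privacy parameters of independent releases add; and post-processing preserves privacy. They explain the noise scales below, but play no part in the error analysis.

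\section{Optimal Tree-Based DP CDFs of a Fixed Height}
\label{sec:tree}
In this section, we recall the mechanisms of \cite{rts}, compute their error, and minimize it.

Fix a height $h\geq 1$ (denoted by $m-1$ in \cite{rts}), integers $\bn=(n_1,\ldots,n_h)$, and reals $\be=(\varepsilon_1,\ldots,\varepsilon_h)$ with
\begin{equation}
\label{eq:adm}
n_i\geq 2,\quad \prod_{i=1}^h n_i=K,\quad \varepsilon_i>0,\quad \sum_{i=1}^h\varepsilon_i=\varepsilon.
\end{equation}
The root of the tree, at level $0$, is the interval $[a,b)$. For $i\in[h]$, each node at level $i-1$ is split into $n_i$ equal subintervals, which are its children. A node at level $i$ thus consists of $w_i:=n_{i+1}\cdots n_h$ consecutive bins, with $w_0=K$ and $w_h=1$. The \emph{covering} of the first $j$ bins is built by visiting levels $0,1,\ldots,h$ in turn and selecting every node contained in the part of those bins that is still uncovered.

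\begin{definition}[see \cite{rts}]
The level-uniform tree-based mechanism $\Ft$ adds independent $\mathrm{Lap}(2/\varepsilon_i)$ noise to the sample count of each node at level $i\in[h]$, and keeps the exact count $N$ at the root. Its $j^{\text{th}}$ output is $1/N$ times the sum of these counts over the covering of the first $j$ bins.
\end{definition}

Each level is a histogram, so $\Ft$ is $\varepsilon$-DP by the facts in Section~\ref{sec:dp}. Its error, first obtained in \cite[Thm.~IV.1]{rts}, follows from averaging digits.

\begin{lemma}
\label{lem:error}
For every dataset,
\begin{equation}
\label{eq:error}
E_2\left(\Ft\right)=\frac{4K}{N^2}\cdot S,\quad\text{where } S:=\sum_{i=1}^h\frac{n_i-1}{\varepsilon_i^2}.
\end{equation}
\end{lemma}
\begin{proof}
The output at $j=K$ is exact, so we may replace it by the empty prefix $j=0$. Write each $0\leq j<K$ in mixed radix as $j=\sum_{i=1}^h d_iw_i$, with $0\leq d_i<n_i$. The covering of the first $j$ bins takes $d_1$ nodes at level $1$, then $d_2$ nodes at level $2$, and so on. The $j^{\text{th}}$ output is hence unbiased, with variance $N^{-2}\sum_i 8d_i/\varepsilon_i^2$. Every digit string occurs once among the $K$ values of $j$, so $d_i$ has average $(n_i-1)/2$. Summing over $j$ gives \eqref{eq:error}.
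\end{proof}

Following \cite{rts}, we now allow real branching factors and take \eqref{eq:error} as the definition of their error. A pair $(\bn,\be)$ of real vectors is \emph{admissible} if it obeys \eqref{eq:adm}, and \emph{uniform} if $n_i=K^{1/h}$ and $\varepsilon_i=\varepsilon/h$ for all $i$.

The optimization rests on one identity. If $s=y+z$ and $p=yz$, then $y^3+z^3=s^3-3sp$, and so
\begin{equation}
\label{eq:id}
(1+y^3)(1+z^3)=1+s^3+p^3-3sp.
\end{equation}
For a list $\bu$ of positive reals, let $P(\bu):=\prod_i(1+u_i^3)$.

\begin{lemma}
\label{lem:prod}
Let $u_1,\ldots,u_h\geq 2^{1/3}$ have arithmetic mean $\mu$. Then $P(\bu)\leq(1+\mu^3)^h$, with equality only if every $u_i$ equals $\mu$.
\end{lemma}
\begin{proof}
If the entries are not all equal, pick two of them with $y<\mu<z$, and replace them by $\mu$ and $y+z-\mu$. Both new entries lie in $(y,z)$. The sum $s$ of the pair is unchanged, and its product rises from $p=yz$ to $q=p+(\mu-y)(z-\mu)$. By \eqref{eq:id}, the factor that the pair contributes to $P$ changes by
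\begin{equation}
\label{eq:gain}
(q-p)\left(q^2+qp+p^2-3s\right).
\end{equation}
This is positive, because $q>p$ and
\begin{equation}
\label{eq:three}
p^2=y^2z^2>y^3z\geq 2z>s.
\end{equation}
Each such exchange increases the number of entries equal to $\mu$. After at most $h$ exchanges all entries equal $\mu$, and $P$ has strictly increased to $(1+\mu^3)^h$.
\end{proof}

We can now prove \cite[Thm.~IV.3]{rts}, with uniqueness added. The condition $K\geq 3^h$ below only says that the feasible set is non-empty.

\begin{theorem}
\label{thm:main}
Fix $h\geq 1$ with $K\geq 3^h$. Among admissible pairs with $n_i\geq 3$ for all $i\in[h]$, the error $E_2(\Ft)$ has the unique minimizer $n_i=\beta:=K^{1/h}$, $\varepsilon_i=\varepsilon/h$. The minimum is
\begin{align*}
E_2^{\mathrm{OPT}}&=\frac{4Kh^3}{N^2\varepsilon^2}\left(K^{1/h}-1\right)\\
&=\frac{4K(\log K)^3}{N^2\varepsilon^2}\cdot\frac{\beta-1}{(\log\beta)^3}.
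\end{align*}
\end{theorem}
\begin{proof}
Put $u_i:=(n_i-1)^{1/3}$, $U:=\sum_i u_i$, and $\lambda:=U/\varepsilon$. By the AM-GM inequality,
\[
\frac{u_i^3}{\varepsilon_i^2}+\lambda^3\varepsilon_i+\lambda^3\varepsilon_i\geq 3\lambda^2u_i.
\]
Summing over $i$ gives
\begin{equation}
\label{eq:budget}
S\geq 3\lambda^2U-2\lambda^3\varepsilon=U^3/\varepsilon^2,
\end{equation}
with equality exactly when $u_i=\lambda\varepsilon_i$ for all $i$. Since $u_i^3\geq 2$, Lemma~\ref{lem:prod} gives $K=P(\bu)\leq\left(1+(U/h)^3\right)^h$, that is, $U^3\geq h^3(\beta-1)$. Therefore
\[
S\geq h^3(\beta-1)/\varepsilon^2.
\]
The uniform pair attains this bound. Conversely, equality forces the $u_i$ to be equal, by Lemma~\ref{lem:prod}, and then the $\varepsilon_i=u_i/\lambda$ are equal too. The two expressions for the minimum follow from \eqref{eq:error} and $h=\log K/\log\beta$.
\end{proof}

\begin{remark}
If derivatives are allowed, the proof of Lemma~\ref{lem:prod} shrinks to one line: it is Jensen's inequality for $\log(1+u^3)$, whose second derivative $3u(2-u^3)/(1+u^3)^2$ is negative for $u^3>2$. The algebraic proof has the advantage that it extends to the range where concavity fails, as we show next.
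\end{remark}

\section{A Discussion on Trees of Arbitrary Height}
\label{sec:height}
The proof of the main theorem is complete. In this section, we examine its hypothesis $n_i\geq 3$, which entered only through \eqref{eq:three}.

At a fixed height, the hypothesis cannot simply be deleted. For $K=6$ and $h=2$, the choice $\bn=(2,3)$ with budgets proportional to $(1,2^{1/3})$ has $\varepsilon^2S=(1+2^{1/3})^3<11.55$, whereas the uniform pair has $\varepsilon^2S=8(\sqrt6-1)>11.59$. However, merging the two levels gives $\varepsilon^2S=5$, which beats both. The next theorem shows that this is the general situation.

\begin{theorem}
\label{thm:free}
Every admissible pair of height $h$ that is not uniform has strictly larger error than the uniform pair of some height $k\leq h$, and the latter pair is admissible.
\end{theorem}
\begin{proof}
Define $\bu$ and $U$ as before, so that $P(\bu)=K$. The bound \eqref{eq:budget} and its equality case still hold, since they used only $u_i>0$. As long as the entries of the list are not all equal, pick entries $y<\mu<z$, where $\mu$ is the current mean, and let $s=y+z$ and $p=yz$.
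\begin{enumerate}
\item If $p^2\geq s$, perform the exchange from the proof of Lemma~\ref{lem:prod}. Then \eqref{eq:gain} is positive, so $P$ increases.
\item If $p^2<s$, merge $y$ and $z$ into the single entry $s$. By \eqref{eq:id}, their factor in $P$ increases by $p(3s-p^2)>0$.
\end{enumerate}
Both steps keep the entries positive and their sum equal to $U$. There are fewer than $h$ merges, and at most $h$ exchanges occur in a row. The process thus ends with $k\leq h$ entries, all equal to $U/k$, and $K\leq\left(1+(U/k)^3\right)^k$. Hence
\[
S\geq U^3/\varepsilon^2\geq k^3\left(K^{1/k}-1\right)/\varepsilon^2.
\]
The right side is the value of $S$ for the uniform pair of height $k$, which is admissible because $K^{1/k}\geq K^{1/h}\geq 2$. If the $n_i$ are not all equal, then at least one step was taken and the second inequality is strict. Otherwise, the $\varepsilon_i$ are not all equal and the first inequality is strict.
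\end{proof}

It remains to compare the uniform pairs with one another. This is the one-variable calculation of \cite[Lemma~IV.3]{rts}, which we repeat for completeness. Let $f(\beta):=(\beta-1)/(\log\beta)^3$ for $\beta>1$. Then $f'$ has the sign of
\[
g(\beta):=\log\beta-3(1-1/\beta).
\]
We have $g(1)=0$, $g'(\beta)=(\beta-3)/\beta^2$, and $g(16)<0<g(17)$. So $g$ has a single root $\beta^\star\approx 16.8$ in $(1,\infty)$, and $f$ strictly decreases before $\beta^\star$ and strictly increases after it. Since $f(17)<0.7036<f(16)$, the integer that minimizes $f$ is $17$.

\begin{corollary}
Let $t:=\log K/\log\beta^\star$. The error attains a minimum over the admissible pairs of all heights, and every minimizer is uniform, of height $\lfloor t\rfloor$ or $\lceil t\rceil$. Its branching factor tends to $\beta^\star$ as $K\to\infty$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:free}, only the finitely many uniform pairs of heights $1\leq k\leq\log_2K$ need to be compared. Their errors are proportional to $f(K^{1/k})$, which strictly decreases in $k$ for $k\leq t$ and strictly increases for $k\geq t$. As $0<t<\log_2K$, an optimal $k$ is $\lfloor t\rfloor$ or $\lceil t\rceil$. Finally, $K^{1/k}=(\beta^\star)^{t/k}$ and $t/k\to1$.
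\end{proof}

\section{Conclusion}
In this paper, we proved the optimality theorem of \cite{rts} from an average of digits, the three-term AM-GM inequality, and the identity \eqref{eq:id}. The argument gives uniqueness, and it locates the role of the threshold $3$ in the single line \eqref{eq:three}. It also shows that, for real branching factors, uniform trees are optimal over all heights without that threshold.

For integer branching factors, \eqref{eq:budget} and its equality case reduce the joint choice of tree and budgets to minimizing $\sum_i(n_i-1)^{1/3}$ over the factorizations of $K$. Our exchange does not preserve integrality, and describing the optimal factorizations for general $K$ is a natural direction for further work.

\begin{thebibliography}{10}
\bibitem{dwork06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. Theory of Cryptography Conf. (TCC)}, 2006, pp. 265--284.

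\bibitem{treedwork}
C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum, ``Differential privacy under continual observation,'' in \emph{Proc. ACM Symp. Theory of Computing (STOC)}, 2010, pp. 715--724.

\bibitem{treeshi}
T.-H.~H. Chan, E.~Shi, and D.~Song, ``Private and continual release of statistics,'' \emph{ACM Trans. Inf. Syst. Secur.}, vol.~14, no.~3, 2011.

\bibitem{cormode}
G.~Cormode, M.~Procopiuc, D.~Srivastava, E.~Shen, and T.~Yu, ``Differentially private spatial decompositions,'' in \emph{Proc. IEEE Int. Conf. Data Engineering (ICDE)}, 2012, arXiv:1103.5170.

\bibitem{qardaji}
W.~Qardaji, W.~Yang, and N.~Li, ``Understanding hierarchical methods for differentially private histograms,'' \emph{Proc. VLDB Endow.}, vol.~6, no.~14, pp. 1954--1965, 2013.

\bibitem{pagh}
J.~D. Andersson, R.~Pagh, T.~A. Steiner, and S.~Torkamani, ``Count on your elders: Laplace vs Gaussian noise,'' in \emph{Proc. Symp. Foundations of Responsible Computing (FORC)}, 2025, arXiv:2408.07021.

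\bibitem{rts}
V.~A. Rameshwar, A.~Tandon, and A.~Sharma, ``Optimal tree-based mechanisms for differentially private approximate CDFs,'' arXiv:2409.18573, 2024.

\bibitem{ak}
P.~Arkhipov and N.~P. Kalinin, ``Improved error bounds for pure differentially private continual counting via matrix factorization,'' arXiv:2607.08963, 2026.

\bibitem{hlp}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, \emph{Inequalities}, 2nd~ed. Cambridge University Press, 1952.

\bibitem{dworkroth}
C.~Dwork and A.~Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, vol.~9, no.~3--4, pp. 211--407, 2014.
\end{thebibliography}
\end{document}
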